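# A Short Convergence Proof for Multi-Step Algorithms for EPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anh and Hieu proved three convergence theorems for a method with three proximal steps per iteration, applied to equilibrium problems in a real Hilbert space. We derive all three from one inequality. It is obtained by adding four estimates and completing a square, with no case distinction. For solvable pseudomonotone problems with a Lipschitz-type condition, and under their convexity, semicontinuity and averaging assumptions, the Mann version converges weakly and the Halpern version strongly. The stepsizes may satisfy $0\le\lambda_n\le\rho_n\le\bar\rho<1/(4\max\{c_1,c_2\})$ with $\liminf\rho_n>0$, a range that contains the original one. For strongly pseudomonotone problems with vanishing, non-summable stepsizes, the same inequality gives their error bound with a better exponent.

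**Keywords:** equilibrium problem, extragradient method, multi-step method, Lipschitz-type condition, Mann iteration, Halpern iteration.

**AMS Subject Classification:** 65J15; 47H05; 47J20; 47J25.

## 1 Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $\mathcal H$, and $f:C\times C\to\mathbb R$ vanishes on the diagonal. The equilibrium problem (EP) asks for a point of
$$S=EP(f,C)=\{p\in C:\ f(p,u)\ge0\ \text{ for all }u\in C\}.$$

Korpelevich's extragradient method [6] was carried over to EPs in [3, 9]. Zykina and Melen'chuk [13] inserted a second prediction step for variational inequalities, and Nguyen, Strodiot, Nguyen and Nguyen [8] allowed two stepsize sequences and treated EPs. A two-step viscosity method appears in [4]. Anh and Hieu [1] studied the steps
$$y_n=\operatorname{prox}_{\lambda_nf(x_n,\cdot)}(x_n),\qquad z_n=\operatorname{prox}_{\rho_nf(y_n,\cdot)}(y_n),\qquad t_n=\operatorname{prox}_{\rho_nf(z_n,\cdot)}(x_n). \tag{1.1}$$
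Under the assumptions recalled below, they proved weak convergence when (1.1) is followed by a Mann step, and strong convergence when it is followed by a Halpern step. Both results require
$$0\le\lambda_n\le\rho_n,\qquad 0<\rho_n\le\bar\rho<\min\Big\{\frac1{6c_1},\frac1{4c_2},\frac1{2c_1+3c_2}\Big\}, \tag{1.2}$$
where $c_1,c_2$ are the Lipschitz-type constants of $f$. Their third theorem concerns strongly pseudomonotone problems with $\rho_n\to0$.

The main work in [1] is a one-step estimate, its Lemma 5. That proof splits according to the sign of $f(x_n,t_n)-f(x_n,y_n)$, and the two branches use different chains of inequalities. A further computation identifies the weak cluster points. The Halpern theorem then needs a second case distinction, based on Maingé's lemma [7].

Our simplification comes from the choice of test points. Write $\lambda_n=\theta_n\rho_n$. We test the first proximal step at $\frac12(y_n+t_n)$ and the second at $\theta_ny_n+(1-\theta_n)t_n$. Each proximal inequality is then used once and the Lipschitz-type condition twice. On adding the results, all values of $f$ but one cancel. The resulting inequality, Lemma 3, holds at every point of $C$, so it also identifies the cluster points. It needs only $4\rho_n\max\{c_1,c_2\}\le1$. For $c_1=c_2=c$, the bound on $\bar\rho$ thus rises from $1/(6c)$ to $1/(4c)$.

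The new ingredient is this proof of Lemma 3. The passage from such an inequality to convergence uses known ideas, which we write out in full; general results of this kind are in [5]. The Mann theorem uses the standard argument for Fejér monotone sequences [2, Chapter 5]. For the Halpern theorem we keep the residual, divided by $\alpha_n$, in the perturbation term of Xu's recursion [11]. We recall this device from work on split feasibility and split fixed point problems; see [10, 12]. Our comparison is with [1], which contains the only proof of these three theorems known to us. We have not consulted the full texts of [4, 8, 10, 12].

Section 2 fixes the assumptions. Section 3 proves the key inequality and the Mann theorem. Sections 4 and 5 treat the Halpern version and the strongly pseudomonotone case.

## 2 Preliminaries

We use the assumptions of [1].

- **(A1)** $f(x,x)=0$, and $f$ is pseudomonotone: $f(x,y)\ge0$ implies $f(y,x)\le0$, for all $x,y\in C$.
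- **(A2)** There are $c_1,c_2>0$ such that, for all $x,y,z\in C$,
$$f(x,y)+f(y,z)\ge f(x,z)-c_1\|x-y\|^2-c_2\|y-z\|^2.$$
- **(A3)** For each $x\in C$, the function $f(x,\cdot)$ is convex and subdifferentiable on $C$.
- **(A4)** $S\ne\emptyset$.
- **(A5)** For each $y\in C$, the function $f(\cdot,y)$ is weakly sequentially upper semicontinuous on $C$.

Put $c=\max\{c_1,c_2\}$. Then (A2) also holds with both constants equal to $c$, and we use it only in that form.

By (A3), each $g=f(w,\cdot)$ is a supremum of continuous affine functions on $C$, hence lower semicontinuous. So for $\mu\ge0$ and $x\in\mathcal H$, the function $\mu g+\frac12\|\cdot-x\|^2$ has a unique minimizer on $C$, denoted by $\operatorname{prox}_{\mu g}(x)$. The next two lemmas are classical.

**Lemma 1.** *Let $g$ be as above and $q=\operatorname{prox}_{\mu g}(x)$. Then*
$$\mu\,[g(v)-g(q)]\ge\langle x-q,v-q\rangle\qquad\text{for all }v\in C.$$

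*Proof.* Compare $q$ with $q+s(v-q)$, where $0<s\le1$. Minimality and convexity give
$$0\le s\mu[g(v)-g(q)]+s\langle q-x,v-q\rangle+\tfrac12s^2\|v-q\|^2.$$
Divide by $s$ and let $s\to0$. □

**Lemma 2** (Minty's argument)**.** *Under (A1), (A3) and (A5), the set $S$ is closed and convex.*

*Proof.* The set $M=\{p\in C: f(u,p)\le0\text{ for all }u\in C\}$ is closed and convex by (A3), and it contains $S$ by (A1). Conversely, let $p\in M$, $u\in C$ and $u_s=(1-s)p+su$ with $0<s<1$. Then
$$0=f(u_s,u_s)\le(1-s)f(u_s,p)+sf(u_s,u)\le sf(u_s,u).$$
Letting $s\to0$ in $f(u_s,u)\ge0$ and using (A5), we get $f(p,u)\ge0$. Thus $S=M$. □

Under (A4) as well, the metric projection $P_S$ is therefore defined. For $w\in\mathcal H$ and $q\in S$ it satisfies
$$\langle w-P_Sw,\,q-P_Sw\rangle\le0,\qquad \|q-P_Sw\|^2\le\|w-q\|^2-\|w-P_Sw\|^2. \tag{2.1}$$
We also use the elementary relations
$$2\langle a,b\rangle=\|a\|^2+\|b\|^2-\|a-b\|^2, \tag{2.2}$$
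$$\|a\|^2+\|b\|^2\ge\tfrac12\|a+b\|^2. \tag{2.3}$$

## 3 Mann multi-step proximal-like algorithm

**Algorithm 1** [1]**.** Take $x_0\in C$ and $\alpha_n\in(0,1)$. Given $x_n$, compute $y_n,z_n,t_n$ from (1.1) and set
$$x_{n+1}=\alpha_nx_n+(1-\alpha_n)t_n.$$

In this section and the next, the stepsizes satisfy

- **(B)** $0\le\lambda_n\le\rho_n\le\bar\rho<\dfrac1{4c}$ and $\liminf_{n\to\infty}\rho_n>0$.

Theorems 1 and 2 of [1] assume (1.2) and $\liminf\rho_n>0$, which together imply (B).

The following inequality is the basis of all three theorems. It needs no monotonicity.

**Lemma 3.** *Let $f$ vanish on the diagonal and satisfy (A2) and (A3). Let $0\le\lambda\le\rho\le1/(4c)$ and $x\in C$, and put*
$$y=\operatorname{prox}_{\lambda f(x,\cdot)}(x),\qquad z=\operatorname{prox}_{\rho f(y,\cdot)}(y),\qquad t=\operatorname{prox}_{\rho f(z,\cdot)}(x).$$
*Then, for every $u\in C$,*
$$\|t-u\|^2+\big(\tfrac12-2c\rho\big)\big(\|x-z\|^2+\|z-t\|^2\big)\le\|x-u\|^2+2\rho f(z,u). \tag{3.1}$$

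*Proof.* Write $\lambda=\theta\rho$ with $\theta\in[0,1]$, and set
$$m=\tfrac12(y+t),\qquad v=\theta y+(1-\theta)t.$$
Since $f(y,\cdot)$ is convex and vanishes at $y$, we have $2f(y,m)\le f(y,t)$ and $f(y,v)\le(1-\theta)f(y,t)$.

Apply (A2) to $(x,y,m)$, and then Lemma 1 to $y$ with test point $m$:
$$\begin{aligned}\lambda f(y,t)&\ge2\lambda\big[f(x,m)-f(x,y)-c\|x-y\|^2-c\|y-m\|^2\big]\\&\ge\langle x-y,t-y\rangle-c\lambda\big(2\|x-y\|^2+\tfrac12\|t-y\|^2\big).\end{aligned}\tag{3.2}$$
Lemma 1 for $z$ with test point $v$, Lemma 1 for $t$ with test point $u$, and (A2) for $(y,z,t)$ give, respectively,
$$(\rho-\lambda)f(y,t)-\rho f(y,z)\ge\theta\|y-z\|^2+(1-\theta)\langle y-z,t-z\rangle, \tag{3.3}$$
$$\rho f(z,u)-\rho f(z,t)\ge\langle x-t,u-t\rangle, \tag{3.4}$$
$$\rho f(y,z)+\rho f(z,t)-\rho f(y,t)\ge-c\rho\big(\|y-z\|^2+\|z-t\|^2\big). \tag{3.5}$$

The left sides of (3.2)–(3.5) add up to $\rho f(z,u)$. Doubling the sum and expanding the three inner products by (2.2), we obtain
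$$2\rho f(z,u)\ge\|t-u\|^2-\|x-u\|^2+G-4c\rho E, \tag{3.6}$$
where
$$\begin{aligned}G&=\big(\|x-y\|^2+\|y-z\|^2\big)+\theta\big(\|z-y\|^2+\|y-t\|^2\big)+(1-\theta)\|z-t\|^2,\\ E&=\theta\big(\|x-y\|^2+\tfrac14\|y-t\|^2\big)+\tfrac12\big(\|y-z\|^2+\|z-t\|^2\big).\end{aligned}$$

We have $E\le G$, because
$$G-E=(1-\theta)\big(\|x-y\|^2+\tfrac12\|y-z\|^2+\tfrac12\|z-t\|^2\big)+\tfrac\theta4\|t+2z-3y\|^2 .$$
Indeed, both sides are affine in $\theta$, and they clearly agree at $\theta=0$. At $\theta=1$ the claim is the identity $3\|a\|^2+6\|b\|^2-2\|a-b\|^2=\|a+2b\|^2$ with $a=t-y$ and $b=z-y$.

Applying (2.3) to the two brackets in $G$ now yields
$$G-4c\rho E\ge(1-4c\rho)\,G\ge\tfrac12(1-4c\rho)\big(\|x-z\|^2+\|z-t\|^2\big).$$
Inserting this in (3.6) proves (3.1). □

From now on, write
$$r_n=\|x_n-z_n\|^2+\|z_n-t_n\|^2,\qquad \kappa=\tfrac12-2c\bar\rho.$$
Under (B) we have $\kappa>0$.

**Lemma 4.** *Assume (A1)–(A5) and (B). Let $\{x_n\}$ be any sequence in $C$, and define $y_n,z_n,t_n$ by (1.1).*

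(i) *For all $p\in S$ and $n\ge0$, we have $\|t_n-p\|^2\le\|x_n-p\|^2-\kappa r_n$.*

(ii) *If $x_n\rightharpoonup q$ and $r_n\to0$ along some subsequence, then $q\in S$.*

*Proof.* (i) Take $u=p$ in (3.1), and note that $f(z_n,p)\le0$ by (A1).

(ii) The set $C$ is weakly closed, so $q\in C$. Along the subsequence, $x_n$ is bounded, $z_n\rightharpoonup q$ and $t_n-x_n\to0$. Hence, for each $u\in C$, (3.1) gives
$$2\rho_nf(z_n,u)\ge\|t_n-u\|^2-\|x_n-u\|^2\to0.$$
Since $\liminf\rho_n>0$, it follows from (A5) that $f(q,u)\ge0$. □

**Theorem 1.** *Assume (A1)–(A5), (B) and $\limsup\alpha_n<1$. Then the sequence $\{x_n\}$ of Algorithm 1 converges weakly to a point $p\in S$, and $P_Sx_n\to p$ strongly.*

*Proof.* For every $q\in S$, convexity of $\|\cdot\|^2$ and Lemma 4(i) give
$$\|x_{n+1}-q\|^2\le\|x_n-q\|^2-\kappa(1-\alpha_n)r_n. \tag{3.7}$$
So $\{x_n\}$ is bounded and $r_n\to0$. By Lemma 4(ii), all weak cluster points of $\{x_n\}$ lie in $S$.

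Let $p_n=P_Sx_n$ and $d_n=\|x_n-p_n\|^2$. For $k\ge n$, (2.1) and (3.7) give
$$\|p_n-p_k\|^2\le\|x_k-p_n\|^2-d_k\le d_n-d_k.$$
Thus $\{d_n\}$ is nonincreasing, and $\{p_n\}$ is a Cauchy sequence with a limit $p\in S$.

If $q$ is a weak cluster point of $\{x_n\}$, then $\langle x_n-p_n,q-p_n\rangle\le0$ by (2.1). Passing to the limit along a subsequence with $x_n\rightharpoonup q$ gives $\|q-p\|^2\le0$. Hence $p$ is the only weak cluster point, and $x_n\rightharpoonup p$. □

## 4 Halpern multi-step proximal-like algorithm

**Algorithm 2** [1]**.** Take $x_0\in C$ and $\alpha_n\in(0,1)$. Given $x_n$, compute $y_n,z_n,t_n$ from (1.1) and set
$$x_{n+1}=\alpha_nx_0+(1-\alpha_n)t_n.$$

**Theorem 2.** *Assume (A1)–(A5), (B), $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Then the sequence $\{x_n\}$ of Algorithm 2 converges strongly to $p=P_Sx_0$.*

*Proof.* Put $R=\|x_0-p\|$ and $e_n=\|x_n-p\|^2$. Lemma 4(i) and induction show that $\|t_n-p\|\le\|x_n-p\|\le R$ for all $n$.

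Apply the inequality $\|a+b\|^2\le\|a\|^2+2\langle b,a+b\rangle$ with $a=(1-\alpha_n)(t_n-p)$ and $b=\alpha_n(x_0-p)$. Using $(1-\alpha_n)^2\le1-\alpha_n$ and Lemma 4(i), we get
$$e_{n+1}\le(1-\alpha_n)e_n+\alpha_n\beta_n,\qquad \beta_n=2\langle x_0-p,x_{n+1}-p\rangle-\frac{\kappa(1-\alpha_n)}{\alpha_n}\,r_n. \tag{4.1}$$

Fix $\varepsilon>0$, and suppose that $\beta_n\ge\varepsilon$ along a subsequence. Along it, $\kappa(1-\alpha_n)r_n\le2R^2\alpha_n$. Therefore $r_n\to0$, and
$$x_{n+1}-x_n=\alpha_n(x_0-t_n)+(t_n-x_n)\to0.$$
Along a further subsequence, $x_n$ and $x_{n+1}$ converge weakly to the same point $q$, which lies in $S$ by Lemma 4(ii). Then $\varepsilon\le2\langle x_0-p,q-p\rangle$, contradicting (2.1).

So $\beta_n<\varepsilon$ for all $n$ from some $N$ on. By (4.1), $e_{n+1}-\varepsilon\le(1-\alpha_n)(e_n-\varepsilon)$ for these $n$, whence
$$e_{n+1}-\varepsilon\le(e_N-\varepsilon)\prod_{k=N}^n(1-\alpha_k).$$
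The product is at most $\exp(-\sum_{k=N}^n\alpha_k)$ and so tends to $0$. Thus $\limsup e_n\le\varepsilon$ for every $\varepsilon>0$. □

## 5 The strongly pseudomonotone case

Here $f$ is strongly pseudomonotone with modulus $\gamma>0$, that is,
$$f(x,y)\ge0\ \Longrightarrow\ f(y,x)\le-\gamma\|x-y\|^2\qquad(x,y\in C).$$

**Algorithm 3** [1]**.** Take $x_0\in C$ and stepsizes with $0\le\lambda_n\le\rho_n$, $\rho_n\to0$ and $\sum\rho_n=\infty$. Given $x_n$, compute $y_n,z_n,t_n$ from (1.1) and set $x_{n+1}=t_n$.

**Theorem 3.** *Let $f$ vanish on the diagonal, be strongly pseudomonotone with modulus $\gamma$, and satisfy (A2) and (A3). Let $x^*\in S$, and choose $n_0\ge1$ such that $4(c+\gamma)\rho_n\le1$ for all $n\ge n_0$. Then the sequence $\{x_n\}$ of Algorithm 3 satisfies*
$$\|x_{n+1}-x^*\|\le\exp\Big(-\frac\gamma2\sum_{k=n_0}^n\rho_k\Big)\|x_{n_0}-x^*\|\qquad(n\ge n_0).$$
*In particular, $x_n\to x^*$ strongly.*

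*Proof.* For $n\ge n_0$ we have $\frac12-2c\rho_n\ge2\gamma\rho_n$ and $f(z_n,x^*)\le-\gamma\|z_n-x^*\|^2$. By (3.1) with $u=x^*$, followed by (2.3),
$$\begin{aligned}\|x_{n+1}-x^*\|^2&\le\|x_n-x^*\|^2-2\gamma\rho_n\big(\|x_n-z_n\|^2+\|z_n-x^*\|^2\big)\\&\le(1-\gamma\rho_n)\|x_n-x^*\|^2\le e^{-\gamma\rho_n}\|x_n-x^*\|^2.\end{aligned}$$
Iterate and take square roots. □

*Remark 1.* Theorem 3 of [1] has $\gamma/3$ in place of $\gamma/2$, so its error bound follows from ours. Its two remaining assertions also hold. For $n\ge n_0$ we have $\gamma\rho_n<1$, and
$$0<\prod_{k=n_0}^n\Big(1-\frac{2\gamma\rho_k}3\Big)\le\exp\Big(-\frac{2\gamma}3\sum_{k=n_0}^n\rho_k\Big)\to0.$$

## 6 Conclusions

All three convergence theorems of [1] follow from inequality (3.1), under the original assumptions on $f$ and without case distinctions. Testing the second proximal step at $\theta y+(1-\theta)t$ handles all ratios $\lambda/\rho\in[0,1]$ at once. Testing the first at the midpoint of $y$ and $t$ leaves enough of $\|y-t\|^2$ to complete the square. As by-products, the stepsize range is larger and the error bound of Theorem 3 is sharper. We do not claim that either is optimal.
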